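\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ls}{L_\star}
\newcommand{\Us}{U_\star}
\newcommand{\Vs}{V_\star}
\newcommand{\Zb}{\bar Z}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\cro}{\mathrm{cr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[A sharp stepsize threshold for RPCA]{A sharp stepsize threshold for robust principal component analysis with an overestimated rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

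\begin{document}

\begin{abstract}
Sha, Shi, and Yan solve robust principal component analysis by a forward-backward algorithm that needs only an upper bound on the rank. Their theory allows stepsizes up to $1$, while their experiments use $1.7$. We determine how far the stepsize can be increased for large matrices of fixed rank with i.i.d.\ noise. We assume that the clipped noise is centered and that the nuclear norm weight lies below its spectral norm. If the rank is overestimated, the threshold is $1/\kappa$, where $\kappa$ is the probability that an entry is observed and its noise is not clipped. Above the threshold, with high probability, neither the algorithm nor its accelerated version converges to an entrywise accurate estimate, from any starting point. For a strong incoherent signal and a weight above three quarters of that spectral norm, every limit with small root-mean-square error is excluded. Below the threshold, for a strong incoherent signal, the unaccelerated algorithm started near the truth converges to an accurate estimate. With the exact rank, this local convergence holds for all stepsizes below $2/\kappa$.
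\end{abstract}

\maketitle

\section{Introduction}
Robust principal component analysis (RPCA) recovers a low-rank matrix $\Ls$ from data $D$ in which some entries are grossly wrong~\cite{CLMW}. The rank $r$ of $\Ls$ is seldom known, but an upper bound $p$ often is. For this situation, Sha, Shi, and Yan~\cite{SSY} proposed the model
\[
\min_{L,S}\ \tfrac12\|\cA(L)+S-D\|_F^2+\mu\|L\|_*+\lambda\|S\|_1\quad\text{subject to}\quad\rank L\le p,
\]
where $\cA$ is a linear measurement operator. Let $f_\lambda$ be the Huber function, with $f_\lambda(0)=0$ and derivative $\psi(x)=\operatorname{sign}(x)\min(\lambda,|x|)$. Minimizing over $S$ leaves the objective
\[
F(L)=\sum_{i,j}f_\lambda\big((D-\cA(L))_{ij}\big)+\mu\|L\|_* .
\]
Write $G(L)=\cA^*\psi(D-\cA(L))$. A \emph{step} $L\mapsto L^+$ of Algorithm~1 in~\cite{SSY}, with stepsize $t>0$, is
\begin{equation}\label{step}
M=L+tG(L)=\sum_i\sigma_i(M)u_iv_i^\top,\qquad L^+=\sum_{i\le p}(\sigma_i(M)-t\mu)_+u_iv_i^\top,
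\end{equation}
where any singular value decomposition (SVD) of $M$ may be used. With $\cA$ the identity, $\mu=0$, and $t=1$, this is the alternating minimization method of~\cite{Shen}.

Theorem~2.4 of~\cite{SSY} shows that the objective does not increase and that limit points are fixed points. It requires $t<1/\|\cA\|^2$, or $t=1$ if $\cA$ is the identity. The synthetic experiments in that paper use $t=1.7$ and $p=r+5$. Without the rank constraint the problem is convex, and every $t<2/\|\cA\|^2$ works. It is therefore natural to ask how far the range of stepsizes can be extended.

An exact tie between singular values already causes trouble. Take full observations, $D=\diag(2,2)$, $p=\mu=1$, $\lambda=2$, and $1<t\le2$. Then~\eqref{step} alternates between $\diag(t,0)$ and $\diag(0,t)$. Such an example says nothing about typical data. We show that noise produces near-ties whenever $p>r$, because the surplus components are fitted to the edge of the noise spectrum. The resulting obstruction begins at $t=1/\kappa$, where
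\[
\kappa=\PP(\text{an entry is observed and its noise is smaller than $\lambda$ in magnitude}).
\]

It is known that the fixed points of hard thresholding methods depend on the stepsize; see Beck and Eldar~\cite{BE} for vectors and Ha, Liu, and Barber~\cite{HLB} for matrices. Their criterion is the starting point of our lower bound. Zhang~\cite{Zhang} uses it to exclude \emph{spurious} fixed points above a sharp stepsize, allows an overestimated rank, and proves global convergence for an interval of stepsizes ending at the inverse restricted smoothness constant. That work assumes restricted strong convexity and a low-rank point at which the gradient vanishes. Neither holds here, and in our setting large steps remove the \emph{accurate} fixed points. For noiseless matrix completion with the exact rank, stepsizes near the inverse sampling rate were proposed in~\cite{JMD}, and the dependence of local convergence on the stepsize was analyzed in~\cite{VR}. Garber~\cite{Garber} studies the regime in which truncating the SVD does not change the convex iteration. Error bounds for low-rank Huber estimators are given in~\cite{EvdG,WF}, and the role of $\kappa$ as the curvature of the expected loss goes back to Huber~\cite{Huber}. We know of no earlier work that locates the stepsize threshold for noisy data and an overestimated rank.

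We consider $n\times n$ matrices of fixed rank with i.i.d.\ noise and entries missing at random. The clipped noise is centered, and $\mu$ is a fraction $\nu/2<1$ of its asymptotic spectral norm (Assumption~\ref{A1}). Accuracy is measured by the sets
\[
\cN_\delta=\{\Ls+\Delta'+\Delta'':\ \|\Delta'\|_\infty\le\delta,\ \|\Delta''\|_F\le\delta\sqrt n\},
\]
which contain every estimate with entrywise error at most $\delta$. Our results hold with probability tending to one.
\begin{itemize}
\item If $p>r$ and $t>1/\kappa$, then for some constant $\delta>0$ every step that ends in $\cN_\delta$ has length at least $\delta\sqrt n$ (Theorem~\ref{thmA}). Thus neither algorithm of~\cite{SSY} can converge to an accurate estimate. Only the rank of $\Ls$ matters here.
\item If, in addition, $\Ls$ is strong and incoherent (Assumption~\ref{A2}) and $\nu>3/2$, the same holds on the larger set $\|L-\Ls\|_F\le\delta n$ (Theorem~\ref{thmB}).
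\item The threshold is sharp. For such a signal and $t<1/\kappa$, the iteration started near $\Ls$ converges to a point of $\cN_\delta$, for any prescribed $\delta$. If $p=r$, this holds for all $t<2/\kappa$ (Theorem~\ref{thmC}).
\end{itemize}
So for $1/\kappa<t<2/\kappa$, a single surplus component destroys local convergence. Since $\kappa$ can be arbitrarily close to $1$, no stepsize larger than $1$ is safe for all noise laws.

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear, and entrywise maximum norms. The Euclidean norm of a vector is $|\cdot|$, and $\odot$ is the entrywise product. The identity matrix is $\mathbf I$, and $P_J$ is the coordinate projection onto an index set $J$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm. For matrices of bounded rank they then hold in the Frobenius and nuclear norms too. Constants $C,c>0$ do not depend on $n$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

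\subsection{Organization}
Section~\ref{s2} proves the lower bounds, and Section~\ref{s3} proves convergence below the threshold. Section~\ref{s4} evaluates the threshold for parameters like those in~\cite{SSY}. Section~\ref{s5} lists what remains open.

\section{Stepsizes above the threshold}\label{s2}

\subsection{The random model}
\begin{assumption}\label{A1}
The matrix $\Ls\in\mathbb R^{n\times n}$ is deterministic and has rank $r$, with $1\le r\le p$. We have $\cA(L)=\xi\odot L$ and $D=\cA(\Ls+N)$, where all entries of $\xi$ and $N$ are independent. The $\xi_{ij}$ are Bernoulli with mean $\pi\in(0,1]$. The $N_{ij}$ have a common law such that $\EE\psi(N_{11})=0$, $\PP(|N_{11}|=\lambda)=0$, and
\[
\kappa=\pi\,\PP(|N_{11}|<\lambda)>0,\qquad \tau^2=\pi\,\EE\psi(N_{11})^2>0 .
\]
The weight is $\mu=\nu\tau\sqrt n$ with $0\le\nu<2$. The noise law and $r,p,t,\lambda,\pi,\nu$ do not depend on $n$.
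\end{assumption}

\begin{assumption}\label{A2}
The compact SVD $\Ls=\Us\Sigma_\star\Vs^\top$ satisfies $\sigma_r(\Ls)\ge cn$, and every row of $\Us$ and $\Vs$ has norm at most $C/\sqrt n$.
\end{assumption}

Assumption~\ref{A1} is in force throughout. It covers Gaussian noise mixed with symmetric outliers of any size, and it requires no moments. After dividing $\Ls,N,\lambda,\mu$ by $\tau$, we may assume in the proofs that $\tau=1$.

Let $Z=G(\Ls)=\xi\odot\psi(N)$ and $\Zb=Z/\sqrt n$. Define
\[
g_{ij}(x)=\xi_{ij}\big[f_\lambda(N_{ij}-x)-f_\lambda(N_{ij})+\psi(N_{ij})x\big],\qquad g(\Delta)=\sum_{i,j}g_{ij}(\Delta_{ij}).
\]
Then $g_{ij}(0)=g_{ij}'(0)=0$, $|g'_{ij}|\le2\lambda$, and $g_{ij}''(x)=\xi_{ij}1\{|N_{ij}-x|<\lambda\}$ almost everywhere. For $L=\Ls+\Delta$,
\begin{equation}\label{expand}
G(L)=Z-\nabla g(\Delta),\qquad F(L)-F(\Ls)=g(\Delta)-\ip Z\Delta+\mu(\|L\|_*-\|\Ls\|_*).
\end{equation}

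We use three standard facts.
\begin{enumerate}
\item[(P1)] The entries of $Z$ are i.i.d., bounded, and centered, with variance one. Hence $\sigma_j(\Zb)\to2$ in probability for every fixed $j$~\cite[Chapters 3 and 5]{BS}.
\item[(P2)] If $A$ is $n\times n$ with independent entries in $[-a,a]$, then $\PP(\|A-\EE A\|>y)\le81^ne^{-y^2/(8a^2)}$. This is Hoeffding's inequality on $1/4$-nets of the sphere.
\item[(P3)] A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $y$ with probability at most $e^{-y^2/2}$~\cite[Theorem 6.10]{BLM}.
\end{enumerate}

\subsection{Entrywise accurate estimates}
On $\cN_\delta$, the gradient of the loss is nearly linear in the spectral norm.

\begin{lemma}\label{lin}
For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p.
\[
\|\nabla g(\Delta)-\kappa\Delta\|\le\varepsilon(\sqrt n+\|\Delta\|_F)
\]
for all $\Delta$ with $\rank\Delta\le p+r$ and $\Ls+\Delta\in\cN_\delta$.
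\end{lemma}
\begin{proof}
Let $\delta\le\min(1,\varepsilon/4)$. Let $[\Delta]$ be $\Delta$ with its entries clipped to $[-\delta,\delta]$, and put $\Phi(\Delta)=\nabla g([\Delta])-\kappa[\Delta]$. The function $g_{ij}'(x)-\kappa x$ is $1$-Lipschitz and vanishes at $0$. So $\Phi$ is $1$-Lipschitz in the Frobenius norm, and its entries lie in $[-\delta,\delta]$. If $\Ls+\Delta\in\cN_\delta$, then $\Phi(\Delta)$ differs from $\nabla g(\Delta)-\kappa\Delta$ by at most $\delta\sqrt n$. As $x\to0$,
\[
\EE g'_{ij}(x)=\pi\int_0^x\PP(|N_{11}-y|<\lambda)\,dy=\kappa x+o(x).
\]
Hence $\|\EE\Phi(\Delta)\|_F\le\varepsilon\|\Delta\|_F/8$ if $\delta$ is small.

For each radius $\rho=2^j\sqrt n\le4n$, $j\ge0$, take an $(\varepsilon\rho/8)$-net of the matrices of rank at most $p+r$ and Frobenius norm at most $\rho$. It can be chosen with $e^{Cn}$ points, where $C$ does not depend on $\delta$~\cite[Lemma 3.1]{CP}. By (P2), if $\delta$ is small, then w.h.p.\ $\|\Phi-\EE\Phi\|\le\varepsilon\sqrt n/4$ on all these nets. Every $\Delta$ in the lemma has $\|\Delta\|_F\le2n$, so it lies in one of the balls with $\rho\le\sqrt n+2\|\Delta\|_F$. The four errors add up to at most $\varepsilon\sqrt n/2+\varepsilon\rho/4$.
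\end{proof}

\begin{theorem}\label{thmA}
Let Assumption~\ref{A1} hold, with $p>r$ and $t>1/\kappa$. There is $\delta>0$ such that w.h.p.\ every step $L\mapsto L^+$ with $L^+\in\cN_\delta$ satisfies $\|L^+-L\|_F\ge\delta\sqrt n$. In particular, $\cN_\delta$ contains no fixed point.
\end{theorem}
\begin{proof}
Fix a small $\varepsilon>0$, and take $\delta\le\varepsilon/2$ from Lemma~\ref{lin}. Suppose that $L^+=\Ls+\Delta\in\cN_\delta$ and $\|L^+-L\|_F<\delta\sqrt n$. Put $R=(M-L^+)/t$. Since $G$ is $1$-Lipschitz and $t>1$,
\begin{equation}\label{R}
\|R-G(L^+)\|_F\le2\|L^+-L\|_F .
\end{equation}
By~\eqref{expand} and Lemma~\ref{lin},
\[
A:=R+\kappa L^+=Z+\kappa\Ls+H,\qquad e:=\|H\|\le\varepsilon(2\sqrt n+\|\Delta\|_F).
\]
Weyl's inequalities and $p>r$ give
\begin{equation}\label{weyl}
\sigma_{p+r+1}(Z)-e\le\sigma_{p+1}(A)\le\sigma_p(A)\le\|Z\|+e .
\end{equation}

The matrices $R$ and $A$ have the singular vectors of $M$. Let $m_i=\sigma_i(M)/t$. For $i>p$, both have singular value $m_i$. For $i\le p$, the singular value of $R$ is $\min(m_i,\mu)$ and that of $A$ is $m_i+(t\kappa-1)(m_i-\mu)_+$. Since $t\kappa>1$, the values for $A$ are in decreasing order, and
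\begin{equation}\label{gap}
\sigma_p(A)-\sigma_{p+1}(A)\ge(t\kappa-1)(\sigma_{p+1}(A)-\mu).
\end{equation}
Also $\|R\|\le\max(\mu,\sigma_{p+1}(A))\le3\sqrt n+e$. From $\kappa\Delta=Z-R+H$ and $\rank\Delta\le p+r$ we get $\|\Delta\|_F\le C(\sqrt n+e)$. For small $\varepsilon$, this gives $e\le C\varepsilon\sqrt n$. Now~\eqref{weyl}, \eqref{gap}, and (P1) yield
\[
2C\varepsilon+o(1)\ge(t\kappa-1)(2-\nu-C\varepsilon),
\]
which is false for small $\varepsilon$.
\end{proof}

\subsection{Vectors near the edge of the spectrum}
Lemma~\ref{lin} does not cover errors that concentrate on a few rows or columns. To treat them, we show that \emph{all} near-maximizers of $u^\top\Zb v$ are spread out. We read this off from the top eigenvalue of deformed matrices, a known device (see, e.g., \cite[Section 2.3]{BCSvH}). Assumption~\ref{A2} is in force for the lemmas from here on.

\begin{lemma}\label{edge}
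For every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and any deterministic positive definite $W,W'$, the following holds with probability at least $1-e^{-cn}$. For all unit vectors $u,v$,
\[
2u^\top\Zb v\le u^\top W^{-1}u+v^\top W'^{-1}v+(\tr W+\tr W')/n+\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $X$ be a symmetric $d\times d$ random matrix such that $X_0=X-\EE X$ is a sum of independent centered symmetric matrices of norm at most $b$. Put $\sigma^2=\|\EE X_0^2\|$, and let $w^2$ be the norm of the covariance matrix of the entries of $X$. The sharp concentration inequality of~\cite[Section 2.3.2]{BvH} and Lehner's formula~\cite{Lehner}, in the form~\cite[(1.6)]{BCSvH}, give for every positive definite $K$
\begin{align*}
\EE\lambda_{\max}(X)\le{}&\lambda_{\max}\big(\EE X+K^{-1}+\EE[X_0KX_0]\big)\\
&+C\big(\sqrt{w\sigma}\log^{3/4}d+b^{1/3}\sigma^{2/3}\log^{2/3}d+b\log d\big),
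\end{align*}
with a universal $C$. Take $K=\diag(W,W')$ and
\[
X=\begin{pmatrix}-W^{-1}-\frac{\tr W'}n\mathbf I&\Zb\\ \Zb^\top&-W'^{-1}-\frac{\tr W}n\mathbf I\end{pmatrix}.
\]
The first term vanishes, $\sigma=1$, and $w,b=O(n^{-1/2})$. So $\EE\lambda_{\max}(X)\le o(1)$ uniformly in $W,W'$. As a function of $Z$, $\lambda_{\max}(X)$ is convex and $n^{-1/2}$-Lipschitz. Apply (P3), and evaluate the quadratic form of $X$ at $(u,v)$.
\end{proof}

For $\gamma>0$, put $\chi^\pm_{ij}=\xi_{ij}1\{|N_{ij}|<\lambda\pm\gamma\}$, so that
\begin{equation}\label{chi}
\chi^-_{ij}\le g_{ij}''(x)\le\chi^+_{ij}\qquad\text{for almost all } |x|\le\gamma .
\end{equation}
Given $\varepsilon,\gamma,\beta$, call a vector $x$ \emph{row-regular} if
\[
|P_Jx|\le\varepsilon|x|\ \text{ whenever }|J|\le\beta n,\qquad
\Big|\sum_j(\chi^\pm_{ij}-\kappa)x_j^2\Big|\le\varepsilon|x|^2\ \text{ for all }i\text{ and both signs}.
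\]
Column-regular vectors are defined by transposing $\chi^\pm$. A subspace is row- or column-regular if all its vectors are.

\begin{lemma}\label{deloc}
For every $\varepsilon\in(0,1]$ there are $\gamma,\beta,\eta>0$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] For all $|I|,|J|\le\beta n$ and all unit $u,v$,
\[
|P_Iu|^2+|P_Jv|^2\le2(2-u^\top\Zb v)+\varepsilon,\qquad\|P_I\Zb\Vs\|_F+\|P_J\Zb^\top\Us\|_F\le\varepsilon .
\]
\item[(b)] Let $|a|,|b|\le1$, $|v|=1$, and $|\Zb v|\ge2-\eta$. Every unit vector within distance $\eta$ of $\Vs a+bv$ is row-regular. The same holds for $\Us$, $\Zb^\top$, and column-regularity.
\item[(c)] Let $Y=Y_1+Y_2$, where the columns of $Y_1$ lie in a column-regular subspace and the rows of $Y_2$ lie in a row-regular subspace, both of dimension at most $p$. For every set $\Omega$ of at most $\beta n$ positions, with an absolute constant $C$,
\[
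\sum_{\Omega^c}\chi^-_{ij}Y_{ij}^2\ge(\kappa-C\varepsilon)\|Y\|_F^2,\qquad
\sum_{\Omega^c}\chi^+_{ij}Y_{ij}^2+\sum_\Omega Y_{ij}^2\le(\kappa+C\varepsilon)\|Y\|_F^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\theta=\varepsilon/5$, and take $\beta\le\theta^2$. Apply Lemma~\ref{edge} with error $\theta$ to $W=\mathbf I+P_I/\theta$ and $W'=\mathbf I+P_J/\theta$. We have $W^{-1}\preceq(1+\theta)\mathbf I-P_I$ and $\tr W\le(1+\theta)n$, and likewise for $W'$. This gives the first inequality for fixed $I,J$. For small $\beta$ there are at most $e^{cn/2}$ pairs $(I,J)$, so a union bound applies.

The rows $z_i$ of $Z\Vs$ are independent and uniformly sub-Gaussian. By Chebyshev's inequality, $\sum_i|z_i|^4\le Cn$ w.h.p. Then Cauchy--Schwarz gives $\|P_I\Zb\Vs\|_F^2\le\sqrt{C\beta}$. The other term is treated in the same way.

(b) Put $\theta=\varepsilon/20$, and choose $\gamma$ with $|\EE\chi^\pm_{11}-\kappa|\le\theta/2$. For a row $i$, let $\Xi$ be one of the four diagonal matrices $\pm\diag(\chi^\pm_{ij}-\kappa)_j$. By Hoeffding's inequality and Assumption~\ref{A2}, w.h.p.\ $|\tr\Xi|\le\theta n$ and $\|\Vs^\top\Xi\Vs\|\le\theta$ for all $4n$ choices. Let $P$ be the orthogonal projection onto the range of $\Xi\Vs$, and put
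\[
W=\mathbf I,\qquad W'=(\mathbf I-\theta\Xi-P/4)^{-1}.
\]
Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, we have $\tr W'\le(1+4\theta^2)n$ for large $n$.

Let $\Zb^{(i)}$ be $\Zb$ with row $i$ replaced by an independent copy. It is independent of $W'$. Lemma~\ref{edge} with error $\theta^2$ shows that w.h.p., for all $4n$ choices and all unit $u,v$,
\[
\theta\,v^\top\Xi v+|Pv|^2/4\le4-2u^\top\Zb^{(i)}v+5\theta^2 .
\]
Let $|\Zb v|\ge2-\eta$ and $u=\Zb v/|\Zb v|$. Apply (a) with $\eta$ in place of $\varepsilon$, decreasing $\beta$ accordingly. It gives $u_i^2+|P_Jv|^2\le3\eta$ for $|J|\le\beta n$. Hence $u^\top\Zb^{(i)}v\ge2-\eta-2\lambda\sqrt{3\eta}$, and the right side above is at most $6\theta^2$ for small $\eta$. Using both $\Xi$ and $-\Xi$, we get $|v^\top\Xi v|\le6\theta$ and $|Pv|\le5\theta$. For $x=\Vs a+bv$ it follows that
\[
|x^\top\Xi x|\le\theta+2|Pv|+6\theta\le17\theta,\qquad|P_Jx|\le C\sqrt\beta+\sqrt{3\eta}.
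\]
This proves (b) for small $\eta$ and $\beta$. The statement for columns follows by transposition.

(c) Let $U,V$ be orthonormal bases of the two subspaces. Replacing $Y_1$ by $UU^\top Y$ and $Y_2$ by $(\mathbf I-UU^\top)Y_2$, we may assume $\ip{Y_1}{Y_2}=0$. Let $\chi$ be $\chi^+$ or $\chi^-$. Regularity, applied to each column of $Y_1$ and each row of $Y_2$, gives for $l=1,2$
\[
\big|\|\chi\odot Y_l\|_F^2-\kappa\|Y_l\|_F^2\big|\le\varepsilon\|Y_l\|_F^2,\qquad\sum_\Omega(Y_l)_{ij}^2\le\varepsilon^2\|Y_l\|_F^2 .
\]
It remains to bound $\ip{\chi}{Y_1\odot Y_2}=\ip{\chi-\EE\chi}{Y_1\odot Y_2}$. Write $Y_1=UA^\top$ and $Y_2=A'V^\top$. Form $\tilde U,\tilde V$ by zeroing the rows of $U,V$ whose squared norm exceeds $p/(\beta n)$. There are at most $\beta n$ such rows in each, so the inner product changes by at most $2\varepsilon\|Y\|_F^2$. With subscripts denoting columns,
\[
(\tilde UA^\top)\odot(A'\tilde V^\top)=\sum_{k,l}(\tilde U_k\odot A'_l)(A_k\odot\tilde V_l)^\top .
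\]
By Cauchy--Schwarz, its nuclear norm is at most $p\|A\|_F\|A'\|_F/(\beta n)$. By (P2), $\|\chi-\EE\chi\|\le C\sqrt n$ w.h.p. So the remaining inner product is $o(1)\|Y\|_F^2$.
\end{proof}

We also need a crude bound that is valid for large errors.

\begin{lemma}\label{crude}
Let $h(\Delta)=\sum_{i,j}\min(\Delta_{ij}^2,|\Delta_{ij}|)$. W.h.p., $h(\Delta)\le C(g(\Delta)+\sqrt n\|\Delta\|_*)$ whenever $1\le\|\Delta\|_*\le n^2$.
\end{lemma}
\begin{proof}
Fix $\gamma$ with $\EE\chi^-_{11}>0$. By~\eqref{chi}, $g_{ij}\ge\chi^-_{ij}f_\gamma$. Also $f_\gamma(x)\ge c\min(x^2,|x|)$. Let
\[
S(a)=\sup_{\|\Delta\|_*\le a}\sum_{i,j}(\EE\chi^-_{ij}-\chi^-_{ij})f_\gamma(\Delta_{ij}).
\]
The function $f_\gamma$ is $\gamma$-Lipschitz, and a matrix of random signs has expected norm $O(\sqrt n)$. So symmetrization and contraction~\cite[Chapter 11]{BLM} give $\EE S(a)\le Ca\sqrt n$. Moreover, $S(a)$ is convex and $\gamma a$-Lipschitz in $\chi^-$. By (P3), w.h.p.\ $S(a)\le Ca\sqrt n$ for all $a=2^j\in[1,2n^2]$. The claim follows.
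\end{proof}

\subsection{Splitting the error}\label{split}
For $l\ge1$, consider the event that $|\sigma_j(\Zb)-2|\le1/l$ for all $j\le l$, that Lemma~\ref{crude} holds, and that Lemmas~\ref{lin} and~\ref{deloc} hold for $\varepsilon=1,1/2,\dots,1/l$. For fixed $l$, its probability tends to one. A \emph{typical sequence} is a sequence of outcomes with $n\to\infty$ whose $l$th term lies in the $l$th event.

Our two remaining theorems assert that, for some small constant, a bad event has probability tending to zero. If such a statement fails, then taking the constant to be $1/l$ produces a typical sequence of bad outcomes. We may therefore argue deterministically along a typical sequence.

Let $Q=\mathbf I-\Us\Us^\top$, $Q'=\mathbf I-\Vs\Vs^\top$, and $\cP X=X-QXQ'$. Put
\[
q=p-r,\qquad s=\|\Zb\|-\nu=2-\nu+o(1),\qquad B=\cP\Zb-\nu\Us\Vs^\top .
\]
The next lemma is a standard perturbation estimate.

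\begin{lemma}\label{spike}
Let $L=\Ls+\rho X$ with $\rho=o(n)$ and $X=O(1)$. Let $L_r=U_1\Sigma_1V_1^\top$ be the best rank-$r$ approximation of $L$, and put $E=(L-L_r)/\rho$. Then
\[
U_1V_1^\top=\Us\Vs^\top+o(1),\qquad E=QXQ'+o(1).
\]
\end{lemma}
\begin{proof}
We have $\|E\|\le\|X\|$, so $\|L_r-\Ls\|_F=O(\rho)$. Put $H=U_1V_1^\top-\Us\Vs^\top$. Since $\ip H{L_r}\ge0$,
\[
\ip H{L_r-\Ls}\ge\|\Ls\|_*-\ip{U_1V_1^\top}{\Ls}\ge\sigma_r(\Ls)\big(r-\ip{U_1V_1^\top}{\Us\Vs^\top}\big)=\tfrac12\sigma_r(\Ls)\|H\|_F^2 .
\]
Thus $H=o(1)$. It follows that $Q_1=\mathbf I-U_1U_1^\top=Q+o(1)$ and $Q_1'=\mathbf I-V_1V_1^\top=Q'+o(1)$. Now $Q_1\Ls=\rho(E-Q_1X)=O(\rho)$, so $Q_1\Ls Q_1'=Q_1\Ls\Vs\Vs^\top Q_1'=o(\rho)$. The claim follows from $\rho E=Q_1LQ_1'$.
\end{proof}

Suppose in addition that $\rank L\le p$. Write an SVD $E=\sum_{j\le q}\sigma_ju_jv_j^\top$, allowing zero singular values, and define
\begin{equation}\label{ell}
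d_j=\|\Zb\|-u_j^\top\Zb v_j\ge0,\qquad\ell(E)=\nu\|E\|_*-\ip\Zb E=\sum_j\sigma_j(d_j-s).
\end{equation}
Let $I$ consist of the indices at which the orthogonal projection onto the column space of $X$ has a diagonal entry larger than $n^{-2/3}$. Define $J$ in the same way from the row space. Then $|I|,|J|\le(p+r)n^{2/3}$. Split any matrix $Y$ into its \emph{interior} $Y_\inn=P_{I^c}YP_{J^c}$ and its \emph{cross} $Y_\cro=Y-Y_\inn$.

We record the consequences. First, $\|X_\inn\|_\infty\le\|X\|n^{-2/3}$. So Lemma~\ref{lin} and integration along a segment give, for every fixed $K>0$,
\begin{equation}\label{interior}
\nabla g(K\sqrt nX_\inn)=\sqrt n(\kappa KX_\inn+o(1)),\qquad g(K\sqrt nX_\inn)=n\big(\tfrac\kappa2K^2\|X_\inn\|_F^2+o(1)\big).
\end{equation}
Second, $P_I\Us$ and $P_J\Vs$ are $o(1)$ by Assumption~\ref{A2}. Hence
\begin{equation}\label{cross}
P_I(\cP X)=P_IX\Vs\Vs^\top+o(1),\quad(\cP X)P_J=\Us\Us^\top XP_J+o(1),\quad P_I(\cP X)P_J=o(1).
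\end{equation}
Third, $E\Vs$ and $\Us^\top E$ are $o(1)$, and therefore so are $E_\inn\Vs$ and $\Us^\top E_\inn$. Since $X=\cP X+E+o(1)$,
\begin{equation}\label{orth}
\ip{X_\inn}{E_\inn}=\|E_\inn\|_F^2+o(1).
\end{equation}
Finally, Lemma~\ref{deloc}(a), together with~\eqref{cross} for $\Zb$ in place of $X$, gives
\begin{equation}\label{w}
w_j:=|P_Iu_j|^2+|P_Jv_j|^2\le2d_j+o(1),\qquad P_IB=o(1),\qquad BP_J=o(1).
\end{equation}

\subsection{Estimates with small mean square error}
The following inequality controls cancellation between the interiors of different components of $E$.

\begin{lemma}\label{trace}
Let $m=\sum_j\sigma_j(1-w_j)$. For every $y>0$,
\[
m\le\|E_\inn\|_F^2/y+\sum_j(y-\sigma_j)_+ .
\]
\end{lemma}
\begin{proof}
By scaling, take $y=1$. Write $E=U\Sigma V^\top$, and put
\[
A=\Sigma^{1/2}U^\top P_{I^c}U\Sigma^{1/2},\qquad A'=\Sigma^{1/2}V^\top P_{J^c}V\Sigma^{1/2},\qquad S=\diag(\max(\sigma_j,1)).
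\]
Then $0\preceq A,A'\preceq S$, $\tr(AA')=\|E_\inn\|_F^2$, and $m=\tr(A+A'-\Sigma)$. Split $A-\mathbf I=A_+-A_-$ into its positive and negative parts, and let $P$ project onto the range of $A_+$. We have $\tr A_+\le\tr(P(S-\mathbf I))$ and $A_-\preceq\mathbf I-P$. Therefore
\[
\tr\big((A-\mathbf I)(A'-\mathbf I)\big)\ge-\tr A_+-\tr\big(A_-(S-\mathbf I)\big)\ge-\tr(S-\mathbf I).
\]
This says that $\tr(AA')\ge\tr(A+A'-S)$, which is the claim.
\end{proof}

\begin{theorem}\label{thmB}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $p>r$, $t>1/\kappa$, and $3/2<\nu<2$. There is $\delta>0$ such that w.h.p.\ every step $L\mapsto L^+$ with $\|L^+-\Ls\|_F\le\delta n$ satisfies $\|L^+-L\|_F\ge\delta\sqrt n$.
\end{theorem}
\begin{proof}
Otherwise there is a typical sequence with steps such that $\|L^+-L\|_F=o(\sqrt n)$ and $\Delta=L^+-\Ls$ has $\|\Delta\|_F=o(n)$. Put $R=(M-L^+)/t$ and $H=\nabla g(\Delta)$. By~\eqref{R},
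\begin{equation}\label{RH}
\|Z-H-R\|_F=o(\sqrt n).
\end{equation}
After passing to a subsequence, $\|\Delta\|_F/\sqrt n$ is either bounded or tends to infinity. Take $\rho=\sqrt n$ in the first case and $\rho=\|\Delta\|_F$ in the second. Apply Section~\ref{split} to $L^+=\Ls+\rho X$. By~\eqref{ell} and~\eqref{w},
\begin{equation}\label{half}
-\ell(E)\le\tfrac12m-(\tfrac12-s)\|E\|_*+o(1),
\end{equation}
and $\frac12-s\to\nu-\frac32>0$.

\emph{Case 1: $\|\Delta\|_F=O(\sqrt n)$.} Put $\bar R=R/\sqrt n$. Since $\|\Zb-\bar R\|_F=O(1)$, we have $\sigma_{p+1}(\bar R)\ge\sigma_{p+j}(\Zb)-O(j^{-1/2})$ for each $j$. Hence $\sigma_{p+1}(\bar R)\ge2-o(1)$. By~\eqref{step}, $\sigma_p(M)\ge t\sigma_{p+1}(R)$. So all $q$ singular values of $E$ satisfy
\begin{equation}\label{large}
\sigma_j\ge ts-o(1).
\end{equation}
Thus $L^+$ has rank $p$, and each of its singular pairs is a singular pair of $\bar R$ with value $\nu$. With Lemma~\ref{spike}, this gives
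\[
\ip{\bar R}E=\nu\|E\|_*,\qquad\bar R\Vs=\nu\Us+o(1),\qquad\bar R^\top\Us=\nu\Vs+o(1).
\]
By Lemma~\ref{deloc}(a), $P_I(\Zb-\bar R)\Vs$ and $P_J(\Zb-\bar R)^\top\Us$ are then $o(1)$.

We test $\Zb-\bar R$ against $\Theta=X_\cro+E_\inn$. By~\eqref{cross},
\[
\Theta=E+P_IX\Vs\Vs^\top+\Us\Us^\top XP_J+o(1),
\]
so $\ip{\Zb-\bar R}\Theta=-\ell(E)+o(1)$. On the other hand, $\ip H{X_\cro}\ge0$, because $xg_{ij}'(x)\ge0$. Equations~\eqref{RH}, \eqref{interior}, and~\eqref{orth} therefore give $\ip{\Zb-\bar R}\Theta\ge\kappa\|E_\inn\|_F^2-o(1)$. Using~\eqref{half} and $m\le\|E\|_*$, we obtain
\[
\kappa\|E_\inn\|_F^2\le\tfrac12m-(\tfrac12-s)\|E\|_*+o(1)\le sm+o(1).
\]
The first inequality and~\eqref{large} show that $m$ is bounded below by a positive constant. Lemma~\ref{trace} with $y=\min_j\sigma_j$ gives $\|E_\inn\|_F^2\ge(ts-o(1))m$. Hence $t\kappa\le1$, a contradiction.

\emph{Case 2: $\rho/\sqrt n\to\infty$.} Let $U,V$ hold the singular vectors of $L^+$ with nonzero singular value. By~\eqref{step}, $R=\mu UV^\top+W$ with $U^\top W=0$ and $WV=0$. By convexity and~\eqref{RH},
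\begin{equation}\label{Gamma}
g(\Delta)\le\ip H\Delta=\ip Z\Delta-\mu\ip{UV^\top}\Delta+\ip W\Ls+o(\rho\sqrt n).
\end{equation}
The subgradient inequalities for the nuclear norm at $L^+$ and at $\Ls$ give
\begin{equation}\label{sub}
\ip{UV^\top}\Delta\ge\|L^+\|_*-\|\Ls\|_*\ge\ip{\Us\Vs^\top}\Delta+\|Q\Delta Q'\|_* .
\end{equation}

Next we bound $\ip W\Ls$. Let $Y=\Delta\Vs\Sigma_\star^{-1}\Us^\top\Delta$. Expanding $\Delta=L^+-\Ls$ shows that $\ip W\Ls=\ip WY$. Since $\|Y\|_*=O(\rho^2/n)=o(\rho)$ and $W=-H+O(\sqrt n)$, this equals $-\ip HY+o(\rho\sqrt n)$.

Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ keeps the entries of magnitude at most one. Put $h=h(\Delta)\le\rho^2=o(n^2)$. Then
\[
\|\Delta'\|_F^2\le h,\qquad\sum_{i,j}|\Delta''_{ij}|\le h,\qquad\|H\|_F^2\le Ch,\qquad\|H\|_\infty\le2\lambda .
\]
The sum of the row norms is at most $\sqrt{nh}$ for $\Delta'\Vs$ and $\Delta'^\top\Us$. By Assumption~\ref{A2}, it is at most $Ch/\sqrt n$ for $\Delta''\Vs$ and $\Delta''^\top\Us$. Expand $Y$ into four terms. Pair the term containing $\Delta'$ twice with $\|H\|_F$, and pair the other three with $\|H\|_\infty$. This gives
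\[
|\ip HY|\le C(h^{3/2}/n+h^2/n^2)=o(h)=o\big(g(\Delta)+\rho\sqrt n\big),
\]
where the last step is Lemma~\ref{crude}. Now~\eqref{Gamma} and~\eqref{sub} yield $g(\Delta)\le\rho\sqrt n(\ip BX-\ell(E)+o(1))$. Since $g$ is convex and $g(0)=0$, for every fixed $K>0$ we get
\begin{equation}\label{scale}
0\le g(K\sqrt nX)\le Kn\big(\ip BX-\ell(E)+o(1)\big).
\end{equation}

The bracket is bounded. By~\eqref{interior}, $K\|X_\inn\|_F^2\le C+o(1)$ for every $K$, so $X_\inn=o(1)$. Then $\ip BX=o(1)$ by~\eqref{w}, and $E_\inn=o(1)$ by~\eqref{orth}. Lemma~\ref{trace} with small $y$ gives $m\le o(1)$. Now~\eqref{half} and~\eqref{scale} force $E=o(1)$. Thus $X=\cP X+o(1)$, and $g(K\sqrt nX)=o(n)$ for every fixed $K$.

Fix a small $\varepsilon$ in Lemma~\ref{deloc}, and take $K=\gamma\sqrt\beta$. As $\|X\|_F=1$, at most $\beta n$ entries of $K\sqrt nX$ exceed $\gamma$ in magnitude. The ranges of $\Us$ and $\Vs$ are regular by part (b). So~\eqref{chi} and part (c), applied to $\cP X$, give $g(K\sqrt nX)\ge\frac12K^2n(\kappa-C\varepsilon-o(1))$. This is a contradiction.
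\end{proof}

\subsection{The accelerated algorithm}
Algorithm~2 of~\cite{SSY} is the nonmonotone accelerated method of~\cite{LL}. It takes a step~\eqref{step} from the extrapolated point
\[
Y^k=L^k+a_k(\tilde L^k-L^k)+b_k(L^k-L^{k-1}),\qquad|a_k|,|b_k|\le1,
\]
and calls the result $\tilde L^{k+1}$. The next iterate is either $\tilde L^{k+1}$ or the result of a step from $L^k$. This safeguard does not remove the obstruction.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thmA}, w.h.p.\ no infinite sequence generated by Algorithm~1 or~2 of~\cite{SSY}, from any starting point, converges to a point of $\cN_{\delta/2}$. Under the hypotheses of Theorem~\ref{thmB}, w.h.p.\ none converges to a point with $\|L-\Ls\|_F\le\delta n/2$.
\end{corollary}
\begin{proof}
Suppose that $L^k$ converges to such a point. If $L^{k+1}$ is obtained by a step from $L^k$ infinitely often, these steps have lengths tending to zero, which contradicts the theorem. Otherwise $L^k=\tilde L^k$ for all large $k$. Then $Y^k$ has the same limit, and the steps $Y^k\mapsto L^{k+1}$ give the contradiction.
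\end{proof}

\section{Convergence analysis below the threshold}\label{s3}
The gradient of the loss is only $1$-Lipschitz globally, so the usual descent argument stops at $t=1$. We show that the iterates enter a region where the curvature along each step is close to $\kappa$, and that they never leave it.

\begin{theorem}\label{thmC}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Suppose that $p>r$ and $t<1/\kappa$, or that $p=r$ and $t<2/\kappa$. For every $\delta>0$ there is $c>0$ such that the following holds w.h.p. Every sequence generated by~\eqref{step} with $\rank L^0\le p$ and $\|L^0-\Ls\|_F\le c\sqrt n$ converges. Its limit lies in $\cN_\delta$ and within Frobenius distance $C\sqrt n$ of $\Ls$.
\end{theorem}
\begin{proof}
It suffices to prove the conclusion for all late terms of a typical sequence with $\|L^0-\Ls\|_F=o(\sqrt n)$. We use Section~\ref{split} with $\rho=\sqrt n$. Put $\alpha=1-t\kappa$ and $\theta_k=(1-\alpha^k)/\kappa$. Then $\theta_{k+1}=\alpha\theta_k+t$ and $\theta_k\to1/\kappa$.

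For $\theta\in[0,2/\kappa]$ and $L=\Ls+\sqrt nX$ with $\rank L\le p$ and $X=O(1)$, define
\begin{align*}
\phi_\theta(L)&=\tfrac12\|\cP X-\theta B\|_F^2+\sum_{j\le q}\big[\tfrac12(\sigma_j-\theta s)^2+\theta\sigma_jd_j\big]\\
&=\tfrac12\|\cP X-\theta B\|_F^2+\tfrac12\|E\|_F^2+\theta\ell(E)+\tfrac12q\theta^2s^2 .
\end{align*}
Every term in the first line is nonnegative. Since $X=\cP X+E+o(1)$, there is a constant $C_0$ such that $X=O(1)$ and $\phi_\theta(L)\le1$ imply $\|X\|_F\le C_0$ for large $n$. All estimates below hold for every choice of such matrices along the sequence, and hence hold uniformly.

We have $w_j\le2$ and $\sigma_j^2\le(\sigma_j-\theta s)^2+2\theta s\sigma_j$. So~\eqref{w} gives
\begin{equation}\label{crossbound}
\|X_\cro\|_F^2\le4\|\cP X-\theta B\|_F^2+2\sum_j\sigma_j^2w_j+o(1)\le C\phi_\theta(L)+o(1).
\end{equation}

\emph{Step 1: one iteration.} Let $\theta$ be one of the $\theta_k$ or $1/\kappa$, and put $\theta^+=\alpha\theta+t$. We claim that for small $\eta$,
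\begin{equation}\label{onestep}
\phi_\theta(L)\le\eta^2\quad\Longrightarrow\quad X^+=O(1)\ \text{ and }\ \phi_{\theta^+}(L^+)\le C\eta+o(1).
\end{equation}
Write $\zeta=\eta+o(1)$. By~\eqref{interior} and~\eqref{crossbound}, $G(L)/\sqrt n=\Zb-\kappa X+O(\zeta)$. Thus $M=\Ls+\sqrt n(\alpha X+t\Zb+O(\zeta))$. Lemma~\ref{spike}, applied to $M$, gives
\[
Y:=(M-M_r)/\sqrt n=\alpha E+tQ\Zb Q'+O(\zeta).
\]
By~\eqref{step}, $L^+=M_r-t\mu U_1V_1^\top+\sqrt nE^+$, where $U_1,V_1$ belong to $M_r$. The matrix $E^+$ is the truncated soft thresholding of $Y$. By~\cite[Theorem 2.2]{SSY}, it minimizes
\[
\Psi(E')=\tfrac12\|E'\|_F^2-\ip Y{E'}+t\nu\|E'\|_*
\]
over $\rank E'\le q$. Hence $X^+=O(1)$, and Lemma~\ref{spike} for $M$ and $L^+$ gives $\cP X^+=\alpha\cP X+tB+O(\zeta)=\theta^+B+O(\zeta)$. This proves~\eqref{onestep} if $q=0$.

Let $q\ge1$, so that $0<\alpha<1$ and either $\theta=0$ or $\theta\ge t$. Since $\|E\|\le\theta s+O(\eta)$ and $E^+=QE^+Q'+o(1)$,
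\[
\Psi(E^+)\ge\sum_j\big[\tfrac12(\sigma_j^+-\theta^+s)^2+t\sigma_j^+d_j^+\big]-\tfrac12q(\theta^+s)^2-O(\zeta).
\]
If $\theta\ge t$, put $\Pi=\sum_ju_jv_j^\top$. Here $\sigma_j=\theta s+O(\eta)$, and so $d_j=O(\eta^2)$. If $\theta=0$, then $E=O(\eta)$, and we form $\Pi$ in the same way from the top $q$ singular pairs of $Q\Zb Q'$. Their singular values tend to $2$ by interlacing. In both cases $\ip Y\Pi=q(\alpha\theta s+t\|\Zb\|)+O(\zeta)$, and therefore
\[
\Psi(E^+)\le\Psi(\theta^+s\Pi)=-\tfrac12q(\theta^+s)^2+O(\zeta).
\]
Comparing the two bounds proves~\eqref{onestep}.

\emph{Step 2: descent.} Write $\phi=\phi_{1/\kappa}$ and
\[
\cG(\eta)=\{L:\ \rank L\le p,\ \|X\|_F\le C_0,\ \phi(L)\le\eta^2\}.
\]
Fix a small $\varepsilon$ with its constants from Lemma~\ref{deloc}, and then a much smaller $\eta_1$. Every $L\in\cG(\eta_1)$ has rank $p$ and $\sum_jd_j\le C\eta_1^2$.

Consider the $q\times q$ matrix $\|\Zb\|\mathbf I-(u_i^\top\Zb v_j)_{ij}$. Its symmetric part is positive semidefinite and has trace $\sum_jd_j$. So every unit $v$ in the span of the $v_j$ has $|\Zb v|\ge\|\Zb\|-C\eta_1^2$, and similarly for the $u_j$. By Lemmas~\ref{spike} and~\ref{deloc}(b), the row and column spaces of $L$ are regular. Also $\sqrt n\|X_\inn\|_\infty=o(1)$. By~\eqref{crossbound}, for small $\eta_1$ we have $L\in\cN_\delta$, and at most $\beta n/2$ entries of $L-\Ls$ exceed $\gamma$ in magnitude.

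Suppose that both $L$ and $L^+$ lie in $\cG(\eta_1)$, and put $\Lambda=L^+-L$. Let $\Omega$ be the set of positions where $L-\Ls$ or $L^+-\Ls$ exceeds $\gamma$ in magnitude. By~\eqref{chi} and Lemma~\ref{deloc}(c),
\[
F(L^+)-F(L)\le-\ip{G(L)}\Lambda+\tfrac12(\kappa+C\varepsilon)\|\Lambda\|_F^2+\mu(\|L^+\|_*-\|L\|_*).
\]
In the notation of~\eqref{step}, let $W=\sum_{i>p}(\sigma_i(M)-t\mu)_+u_iv_i^\top$ and $\omega=\|W\|/\sigma_p(L^+)\le1$. The matrix $M-L^+-W=tG(L)-\Lambda-W$ is a subgradient of $t\mu\|\cdot\|_*$ at $L^+$. Hence
\[
t\mu(\|L^+\|_*-\|L\|_*)-t\ip{G(L)}\Lambda\le-\|\Lambda\|_F^2-\ip W\Lambda .
\]
If $W\ne0$, then $L^+$ is a best rank-$p$ approximation of $L^+ +W/\omega$. Comparing it with $L$ gives $-\ip W\Lambda\le\omega\|\Lambda\|_F^2/2$. Altogether,
\begin{equation}\label{descent}
F(L^+)-F(L)\le\frac12\Big(\kappa+C\varepsilon-\frac{2-\omega}t\Big)\|\Lambda\|_F^2\le-c\|\Lambda\|_F^2
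\end{equation}
for small $\varepsilon$. If $p>r$, this uses $\omega\le1$ and $t<1/\kappa$. If $p=r$, it uses $\omega=O(n^{-1/2})$ and $t<2/\kappa$.

\emph{Step 3: the objective controls $\phi$.} Put
\[
\bar F(L)=\frac{F(L)-F(\Ls)}n+\frac{\|B\|_F^2+qs^2}{2\kappa}.
\]
We have $\|L\|_*=\|L_r\|_*+\sqrt n\|E\|_*$. The number $\|L_r\|_*-\|\Ls\|_*$ lies between $\ip{\Us\Vs^\top}{L_r-\Ls}$ and $\ip{U_1V_1^\top}{L_r-\Ls}$. By Lemma~\ref{spike}, it equals $\sqrt n(\ip{\Us\Vs^\top}X+o(1))$. So~\eqref{expand} and~\eqref{interior} give
\[
\bar F(L)=\kappa\phi(L)+\frac{g(\sqrt nX_\cro)}n-\frac\kappa2\|X_\cro\|_F^2+o(1).
\]

Let $L\in\cG(\eta_1)$. By~\eqref{cross} and Lemma~\ref{spike}, $P_IX$ is within $o(1)$ of a matrix whose rows lie in the row space of $L$. Similarly, $XP_J$ is within $o(1)$ of a matrix whose columns lie in the column space of $L$. Regularity gives $\|P_IXP_J\|_F\le\varepsilon\|X_\cro\|_F+o(1)$. Thus $X_\cro$ is within $\varepsilon\|X_\cro\|_F+o(1)$ of a matrix covered by Lemma~\ref{deloc}(c). With~\eqref{chi}, we obtain
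\[
\tfrac12(\kappa-C\varepsilon)\|X_\cro\|_F^2-o(1)\le g(\sqrt nX_\cro)/n\le\tfrac12\|X_\cro\|_F^2 .
\]
The constant in~\eqref{crossbound} does not depend on $\varepsilon$. So for small $\varepsilon$,
\begin{equation}\label{barrier}
\tfrac\kappa2\phi(L)-o(1)\le\bar F(L)\le C\phi(L)+o(1)\qquad\text{on }\cG(\eta_1).
\end{equation}

\emph{Step 4: an invariant set.} Choose $\eta_2\le\eta_1$ with $C\eta_2\le\eta_1^2/2$, where $C$ is the constant in~\eqref{onestep}. Let
\[
\mathcal S=\{L\in\cG(\eta_1):\ \bar F(L)\le\kappa\eta_2^2/4\}.
\]
If $L\in\mathcal S$, then $L\in\cG(\eta_2)$ by~\eqref{barrier}. Hence $L^+\in\cG(\eta_1)$ by~\eqref{onestep}, and then $L^+\in\mathcal S$ by~\eqref{descent}.

Initially $\phi_0(L^0)=o(1)$. By~\eqref{onestep}, $\phi_{\theta_k}(L^k)=o(1)$ for every fixed $k$. Since $|\phi-\phi_\theta|\le C|\theta-1/\kappa|$ when $\|X\|_F\le C_0$, inequality~\eqref{barrier} shows that $L^k\in\mathcal S$ for some fixed $k$. All later iterates stay in $\mathcal S\subset\cN_\delta$ and satisfy~\eqref{descent}.

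Finally, fix $n$, and let $\tilde F$ be $F$ plus the indicator function of $\{\rank L\le p\}$. This function is semialgebraic and is continuous on its closed domain. For such a function, a bounded sequence converges if it satisfies~\eqref{descent} and if $\tilde F$ has a subgradient at $L^{k+1}$ of Frobenius norm at most $C\|L^{k+1}-L^k\|_F$~\cite[Theorem 2.9]{ABS}. Optimality of the proximal step supplies the subgradient $(L^k-L^{k+1})/t+G(L^k)-G(L^{k+1})$. So the sequence converges. Its limit lies in the closed set $\cN_\delta$ and has $\|X\|_F\le C_0$.
\end{proof}

\section{Numerical values of the threshold}\label{s4}
Take full observations and Gaussian noise with standard deviation $0.05$. Add symmetric outliers, much larger than $\lambda$, to $20\%$ of the entries. The following values come from the formulas in Assumption~\ref{A1}; no simulation is involved. The last row uses $n=500$ and $\mu=0.6$, as in~\cite{SSY}.
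\[
\begin{array}{c|cccc}
\lambda&0.02&0.04&0.06&0.10\\\hline
\kappa&0.249&0.461&0.616&0.764\\
1/\kappa&4.02&2.17&1.62&1.31\\
\nu&1.47&0.81&0.60&0.43
\end{array}
\]
The choice $\lambda=0.04$, $t=1.7$ of~\cite{SSY} lies below the threshold, which is consistent with the convergence reported there. With $\lambda=0.06$, the same stepsize lies above it. This comparison is only indicative. Our theorems are asymptotic, and the experiments in~\cite{SSY} replace entries by outliers instead of adding outliers to them.

\section{Concluding remarks}\label{s5}
In the random model, the stepsize bound of~\cite{SSY} can be raised to $1/\kappa$ for local convergence to an accurate estimate, and no further when the rank is overestimated. Three questions remain.

\subsection{Global behavior}
Theorem~\ref{thmC} is local and does not cover the initialization $L^0=0$. Theorems~\ref{thmA} and~\ref{thmB} cover every initialization, but they leave open whether the iterates oscillate forever or converge to an inaccurate point.

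\subsection{Other parameters}
We have not treated $t=1/\kappa$ with $p>r$, weights with $\nu\ge2$, or ranks that grow with $n$. We also do not claim that the bound $2/\kappa$ for $p=r$ or the constant $3/2$ in Theorem~\ref{thmB} is optimal.

\subsection{Inexact proximal steps}
Like the theory in~\cite{SSY}, our results concern the exact step~\eqref{step}. A warm-started Gauss--Newton solver that is stopped early may miss an exchange of singular vectors, so its threshold may be different.

\begin{thebibliography}{99}
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013), 91--129.
\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.
\bibitem{BCSvH} A. S. Bandeira, G. Cipolloni, D. Schr\"oder, and R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.
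\bibitem{BE} A. Beck and Y. C. Eldar, Sparsity constrained nonlinear optimization: optimality conditions and algorithms, \emph{SIAM J. Optim.} 23 (2013), 1480--1509.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024); arXiv:2201.05142.
\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma, and J. Wright, Robust principal component analysis?, \emph{J. ACM} 58 (2011), Article 11.
\bibitem{CP} E. J. Cand\`es and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, \emph{IEEE Trans. Inform. Theory} 57 (2011), 2342--2359.
\bibitem{EvdG} A. Elsener and S. van de Geer, Robust low-rank matrix estimation, arXiv:1603.09071.
\bibitem{Garber} D. Garber, On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems, arXiv:1902.01644.
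\bibitem{HLB} W. Ha, H. Liu, and R. F. Barber, An equivalence between critical points for rank constraints versus low-rank factorizations, \emph{SIAM J. Optim.} 30 (2020), 2927--2955.
\bibitem{Huber} P. J. Huber, Robust estimation of a location parameter, \emph{Ann. Math. Statist.} 35 (1964), 73--101.
\bibitem{JMD} P. Jain, R. Meka, and I. S. Dhillon, Guaranteed rank minimization via singular value projection, \emph{NIPS} 2010; arXiv:0909.5457.
\bibitem{Lehner} F. Lehner, Computing norms of free operators with matrix coefficients, \emph{Amer. J. Math.} 121 (1999), 453--486.
\bibitem{LL} H. Li and Z. Lin, Accelerated proximal gradient methods for nonconvex programming, \emph{NIPS} 2015.
\bibitem{SSY} N. Sha, L. Shi, and M. Yan, Fast algorithms for robust principal component analysis with an upper bound on the rank, arXiv:2008.07972.
\bibitem{Shen} Y. Shen, H. Xu, and X. Liu, An alternating minimization method for robust principal component analysis, \emph{Optim. Methods Softw.} 34 (2019), 1251--1276.
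\bibitem{VR} T. Vu and R. Raich, On asymptotic linear convergence of projected gradient descent for constrained least squares, arXiv:2112.11760.
\bibitem{WF} B. Wang and J. Fan, Robust matrix completion with heavy-tailed noise, arXiv:2206.04276.
\bibitem{Zhang} T. Zhang, Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent, arXiv:2403.02704.
\end{thebibliography}

\end{document}
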